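# Minimax accuracy of the principal components estimator of large approximate factor models with weak factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately weak factors can be estimated when the covariances of the idiosyncratic terms are known only to be bounded. The idiosyncratic terms form a linear process, not necessarily Gaussian or stationary, with an arbitrary pattern of correlation across $n$ units and $T$ periods, and $n/T\to c$. Let $\sigma^2$ bound the eigenvalues of their average cross-sectional and average temporal covariance matrices. We find the exact limit of the minimax $R^2$ between estimated and true factors, and prove that ordinary principal components attain it. The limit is zero if the cumulative effects of the factors may lie below $(1+\sqrt c)^2\sigma^2$. For $c\le1$ it jumps at that point, and beyond it equals the known formula for i.i.d. noise with the cumulative effect reduced by $c\sigma^2$. Bounds on the cross-sectional and temporal condition numbers give a two-parameter family of exact thresholds and formulae, which connects this result to the spherical model. We also obtain a sharp lower bound on the $R^2$ of each principal component in terms of its observed eigenvalue.

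## 1 Introduction

The approximate factor model of Chamberlain and Rothschild (1983) owes its popularity to how little it assumes. The idiosyncratic terms may be correlated in any way, provided that the eigenvalues of their covariance matrix stay bounded. When the factors are pervasive, conditions of this kind make principal components consistent (Stock and Watson (2002), Bai (2003)). We ask what such conditions deliver when the factors are weak.

Onatski (2006) argues that macroeconomic panels are better described by factors whose cumulative effects, the eigenvalues of $L'L$ for the loading matrix $L$, remain bounded. He analyzes i.i.d. Gaussian idiosyncratic terms. If their variance is one and $n/T\to c$, a factor with cumulative effect $d>\sqrt c$ produces a sample eigenvalue near $m(d)$, and its estimate has squared correlation near $\varrho^2(d)$ with the truth, where

$$m(d)=\frac{(d+1)(d+c)}{d},\qquad \varrho^2(d)=\frac{d^2-c}{d(d+1)}.\tag{1}$$

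He leaves the general approximate factor model as an open problem.

The difficulty is not only technical. In the general model, the accuracy of principal components depends on an unknown $nT\times nT$ covariance matrix and on its alignment with the factors and loadings. A formula for each such matrix could not be evaluated. We therefore ask two questions. What accuracy do the assumptions of the model guarantee? Can another estimator guarantee more?

We answer both exactly. Normalize to one the bound on the eigenvalues of the average cross-sectional and temporal idiosyncratic covariance matrices, and suppose that all cumulative effects are at least $d$. Then principal components are asymptotically minimax. For $c\le 1$, the minimax $R^2$ converges to

$$0\quad\text{if } d<(1+\sqrt c)^2,\qquad\qquad \varrho^2(d-c)\quad\text{if } d>(1+\sqrt c)^2 .$$

Thus the continuous phase transition of the spherical model moves and becomes a jump. For a square panel, the threshold moves from 1 to 4, and the minimax $R^2$ jumps there from 0 to $2/3$. Theorems 2 and 3 cover all $c$ and any bounds on the cross-sectional and temporal condition numbers.

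The conclusion is more favorable when accuracy is related to the observed eigenvalue instead of the unknown $d$. Invert $m$ at that eigenvalue and substitute the result into $\varrho^2$. Theorem 1 shows that the number so obtained is a lower bound on $R^2$ under arbitrary cross-sectional correlation. Under arbitrary serial correlation as well, it must be multiplied by an explicit factor, which is at least $8/9$ when $c\le1$. Neither bound can be improved.

Our results are related to three lines of research. The first computes limits for a specified noise model. It includes Baik, Ben Arous and Péché (2005) and Paul (2007) for spherical noise, and Benaych-Georges and Nadakuditi (2012) for signals in generic position. Onatski (2012) and Ding and Yang (2021) treat separable covariances, and Hong, Balzano and Fessler (2018) treat heteroskedastic observations. Bandeira, Cipolloni, Schröder and van Handel (2024) obtain phase transitions for general dependent noise, in closed form when the noise is isotropic.

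The second line obtains rates of convergence as the factor strength grows relative to the noise. See Bai and Ng (2023) and Choi and Yuan (2024), and, for minimax rates, Zhu (2019) and Zhang, Cai and Wu (2022). With bounded cumulative effects the estimation error is of constant order, so rates do not determine it.

The third line improves on principal components by using known or estimable covariances (Leeb and Romanov (2021), Zhang and Mondelli (2024)) or the dynamics of the factors (Lyu and Yuan (2025)). Our converse shows that some such additional information is needed to improve the guarantee.

To our knowledge, three things here are new. The first is a comparison inequality, Lemma 2, which reduces an arbitrary idiosyncratic covariance to two scalars without loss in the worst case. The second is the solution of the resulting extremal problem. The third is the matching bound for all estimators. The least favorable models turn out to have *less* noise than the spherical model, an effect reminiscent of the one found for community detection by Moitra, Perry and Wein (2016).

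Section 2 states the assumptions and results, and Section 3 discusses their use. Section 4 gives the proofs, and Section 5 describes what remains open. Three auxiliary lemmas are proved in the Appendix.

## 2 Model, assumptions, and main results

We observe the $n\times T$ matrix

$$X=LF'+e,\tag{2}$$

where $L$ is $n\times k$ and $F$ is $T\times k$. All matrices depend on $n$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|$ for the length of a vector, and $\preceq$ for the positive semidefinite order.

**Assumption 1:** *The number $k$ is fixed and $n/T\to c\in(0,\infty)$. The matrices $L$ and $F$ are deterministic, with $F'F/T=I_k$ and $L'L=D=\operatorname{diag}(d_1,\dots,d_k)$, where $d_1\ge\dots\ge d_k>0$.*

The $d_j$ need not be distinct, bounded, or convergent. Random factors and loadings that are independent of $e$ are covered by conditioning.

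**Assumption 2:** *$e=\sum_\alpha\zeta_\alpha C_\alpha$ is a finite or countable sum, where the $C_\alpha$ are deterministic matrices and the $\zeta_\alpha$ are independent with mean zero and variance one. For a fixed $M\ge7$, $E|\zeta_\alpha|^5\le M$ and $\|\operatorname{Cov}(\operatorname{vec}e)\|\le M$.*

This covers all Gaussian arrays with bounded covariance. It also covers vector moving averages of such innovations with bounded spectral density. The constant $M$ will not enter any formula.

**Assumption 3:** *For fixed $r_1,r_2\in[0,1]$,*

*i) $\|Eee'/T\|\le1$ and $\|Ee'e/n\|\le1$;*

*ii) for every $f\in\mathbb R^T$, the smallest eigenvalue of $\operatorname{Cov}(ef)$ is at least $r_1$ times the largest, and for every $l\in\mathbb R^n$, the smallest eigenvalue of $\operatorname{Cov}(e'l)$ is at least $r_2$ times the largest.*

Part i) is the Chamberlain–Rothschild condition and its temporal analog. If the bound is $\sigma^2$ instead of one, all cumulative effects and eigenvalues below should be divided by $\sigma^2$.

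Part ii) is void when $r_1=r_2=0$, which is the general approximate factor model. The choice $r_1=0$, $r_2=1$ accommodates serially uncorrelated terms with an arbitrary time-invariant cross-sectional covariance. The spherical model has $r_1=r_2=1$.

Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $X'X/T$, and let $\hat v_j$ be the unit eigenvectors. The $j$-th principal component is $\hat F_j=\sqrt T\hat v_j$. Let $P_F$ be the orthogonal projection on the span of $F$. We measure the accuracy of $\hat F_j$, and that of an arbitrary $T\times k$ estimator $\tilde F$, by

$$R_j^2=|P_F\hat v_j|^2,\qquad R^2(\tilde F)=\tfrac1k\operatorname{tr}(P_{\tilde F}P_F).$$

The latter is the usual trace $R^2$. For principal components it is the average of $R_1^2,\dots,R_k^2$. Finally, put

$$a_1=1-r_1,\qquad a_2=c(1-r_2),\qquad d^*=(1+\sqrt c-r_1)(1+\sqrt c-r_2\sqrt c).\tag{3}$$

The function $m$ in (1) maps $(\sqrt c,\infty)$ increasingly onto $((1+\sqrt c)^2,\infty)$. Our first result uses its inverse, and requires no knowledge of $k$ or $D$.

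**Theorem 1:** *Let Assumptions 1, 2, and 3 hold, and fix $\varepsilon>0$. With probability tending to one, every $j$ such that $\mu_j\ge(1+\sqrt c)^2+\varepsilon$ satisfies $j\le k$ and, with $\delta_j=m^{-1}(\mu_j)$,*

*i)*
$$R_j^2\ \ge\ \varrho^2(\delta_j)\left[1-\Big(\frac{a_2}{2\delta_j+a_2}\Big)^2\right]-\varepsilon;\tag{4}$$

*ii) $d_j\ge(1-\varepsilon)\delta_j$.*

To state the minimax result, call a triple $(\delta,x,y)$ *admissible* if $\delta>\sqrt c$, $0\le x\le a_1$, and $0\le y\le a_2$. Define

$$s(\delta,x,y)=\frac{(\delta+x)(\delta+y)}{\delta},\qquad \Phi(\delta,x,y)=\frac{\delta^2-c}{(\delta+1)(\delta+y)\left(1-\frac{x}{\delta+a_1}-\frac{y}{\delta+a_2}\right)}.\tag{5}$$

Set $\rho^2(d)=0$ for $d<d^*$, and for $d>d^*$ set

$$\rho^2(d)=\inf\{\Phi(\delta,x,y):\ (\delta,x,y)\text{ admissible},\ s(\delta,x,y)\ge d\}.\tag{6}$$

In the least favorable model, $m(\delta)$ is the sample eigenvalue and $s$ is the cumulative effect. The variables $x$ and $y$ measure how much noise has been removed along the loadings and along the factors.

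**Theorem 2:** *Let Assumptions 1, 2, and 3 hold, with $d_k\ge d$ for a fixed $d>d^*$. Then $\rho^2(d)>0$ and*
$$\min_{j\le k}R_j^2\ \ge\ \rho^2(d)-o_p(1).$$

Theorems 1 and 2 hold along every sequence of models, and therefore hold uniformly over the class. The next theorem shows that no estimator has a better guarantee.

**Theorem 3:** *Fix $k$, and let $n/T\to c$.*

*i) Fix an admissible triple and $\varepsilon>0$. For each large $n$ there is a family of Gaussian models with separable covariance, satisfying Assumptions 1, 2, and 3, with the following properties. The cumulative effects lie in $[s,s+\varepsilon]$, where $s=s(\delta,x,y)$. The eigenvalues $\mu_1,\dots,\mu_k$ converge in probability to a point within $\varepsilon$ of $m(\delta)$. Every estimator has $ER^2(\tilde F)\le\Phi(\delta,x,y)+\varepsilon$ in some model of the family.*

*ii) For every positive $d\ne d^*$,*
$$\lim_{n\to\infty}\ \sup_{\tilde F}\ \inf\ ER^2(\tilde F)=\rho^2(d),$$
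*where the infimum is over the models that satisfy Assumptions 1, 2, and 3 and have $d_k\ge d$. Principal components attain this limit.*

At $x=0$ and $y=a_2/2$, the value of $\Phi$ is the bound in (4). That bound is therefore sharp at every eigenvalue. Part ii) of Theorem 1 is sharp in the spherical model, by (1).

In the main cases, (6) has a closed form.

**Corollary 1:** *Let $d>d^*$.*

*i) If $r_1=r_2=1$, then $d^*=\sqrt c$ and $\rho^2(d)=\varrho^2(d)$.*

*ii) If $r_1=0$ and $r_2=1$, then $d^*=1+\sqrt c$ and $\rho^2(d)=\min\{\varrho^2(d),\ 1-c/(d-1)^2\}$.*

*iii) If $r_1=r_2=0$, then $d^*=(1+\sqrt c)^2$. If also $c\le1$, then $\rho^2(d)=\varrho^2(d-c)$, which tends to $\frac{1+3\sqrt c}{2+4\sqrt c}$ as $d\downarrow d^*$.*

All three theorems have versions for the loadings, obtained by applying them to $X'$. Transposition interchanges $r_1$ and $r_2$ and replaces $(c,d,\delta,x,y)$ by $(1/c,d/c,\delta/c,y/c,x/c)$. In the original notation the threshold is unchanged, and the product $(\delta+1)(\delta+y)$ in (5) becomes $(\delta+c)(\delta+x)$.

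## 3 Econometric implications

For a square panel, Corollary 1 reads as follows.

| Idiosyncratic terms | Threshold | Minimax $R^2$ above the threshold |
|---|---|---|
| Spherical | 1 | $1-1/d$ |
| Cross-sectionally correlated | 2 | $1-\max\{1/d,\ 1/(d-1)^2\}$ |
| Correlated across units and time | 4 | $1-1/(d-1)$ |

In the second row, the spherical model is least favorable exactly when $d\ge(3+\sqrt5)/2$. In the third row it is never least favorable. The reason is that noise along the loadings and factors helps to push the sample eigenvalue away from the rest of the spectrum. When that noise is removed, the factor is more easily confused with the noise that remains.

Theorem 1 turns an observed eigenvalue into a statement about reliability. Suppose that $c=1$ and $\mu_j=7$. The spherical formula gives $R_j^2\approx0.791$, and (4) guarantees $0.784$ in every model of our class. The standard perturbation bound (Wedin (1972)), $R_j^2\ge1-\|e\|^2/(T\mu_j)$, guarantees only $0.429$.

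The same bound controls attenuation in a diffusion index regression. Let $k=1$ and $y_{t+h}=\beta F_t+\eta_{t+h}$, where $\eta$ is white noise independent of $X$. The coefficient $\hat\beta$ on $\hat F_1$ satisfies $|\hat\beta|=R_1|\beta|+o_p(1)$. Asymptotically, therefore, $\beta^2$ lies between $\hat\beta^2$ and $\hat\beta^2$ divided by the bound in (4).

In such calculations, $\sigma^2$ must bound the eigenvalues in Assumption 3 i). The average idiosyncratic variance is generally too small for this purpose. Different bounds $\sigma_1^2$ and $\sigma_2^2$ may be used for $Eee'/T$ and $Ee'e/n$. Theorems 1 and 2 then hold with $\sigma=\sigma_1$ and with $c\sigma_2^2/\sigma_1^2$ in place of $c$, because their proofs use $c$ only as a bound on $\|Ee'e/T\|$.

## 4 The proofs

We prove Theorems 1, 2, and 3 in turn, and then Corollary 1. Write $Y=X/\sqrt T=\Theta+Z$, where $\Theta=LF'/\sqrt T$ and $Z=e/\sqrt T$. The nonzero singular values of $\Theta$ are $\sqrt{d_j}$. Throughout, $\mu=\lambda^2$.

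In Sections 4.1 and 4.2 we assume $\|EZ'Z\|\le c$. This is achieved by multiplying $X$ by $\min\{1,cT/n\}^{1/2}$. That changes the $\mu_j$ and $d_j$ by a factor $1+o(1)$, which the arguments allow.

### 4.1 Proof of Theorem 1

The proof has three steps.

*a) Replace the resolvent of the noise by a deterministic matrix.*

*b) Bound the derivative of that matrix in terms of its value.*

*c) Express the accuracy of a principal component through the value and the derivative.*

**Step a).** Let

$$H=\begin{pmatrix}0&Z\\Z'&0\end{pmatrix},\qquad G(\lambda)=(\lambda I-H)^{-1},\qquad S_1(A)=EZAZ',\qquad S_2(A)=EZ'AZ.$$

The maps $S_i$ preserve the order $\preceq$, and $S_1(I)\preceq I$, $S_2(I)\preceq cI$. Consider the equations

$$B_1=\mu^{-1}S_1(K_2),\qquad B_2=\mu^{-1}S_2(K_1),\qquad\text{where } K_i=(I-B_i)^{-1}.\tag{7}$$

They are a form of the matrix Dyson equation (see Helton, Rashid Far and Speicher (2007)).

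A *supersolution* at $\mu$ is a pair $0\preceq B_i\prec I$ that satisfies the first two relations in (7) with $\succeq$ in place of equality. It remains a supersolution at all larger $\mu$. If one exists, the iterates of (7) started from zero increase to a solution that lies below every supersolution. From now on $B_i=B_i(\mu)$ denotes this least solution, which is nonincreasing in $\mu$. Put $\Pi(\lambda)=\lambda^{-1}\operatorname{diag}(K_1,K_2)$.

**Lemma 1:** *Suppose a supersolution exists at $\underline\lambda^2$, where $\underline\lambda>0$ may depend on $n$ but is bounded. Then the $B_i$ are analytic on $(\underline\lambda^2,\infty)$, and $\|Z\|\le\underline\lambda+o_p(1)$. Moreover, for any $\varepsilon>0$ and any deterministic unit vectors $p$ and $q$,*
$$\sup_{\lambda\ge\underline\lambda+\varepsilon}\left\{\lambda\,|p'(G-\Pi)q|+\lambda^2\Big|\frac{d}{d\lambda}p'(G-\Pi)q\Big|\right\}\xrightarrow{p}0.$$

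The lemma follows by established methods, and its proof is in the Appendix.

**Step b).** Define $b_i=\|B_i\|$ and $g=1-b_1-b_2$. The matrix $B_1$ is a nonnegative combination of matrices $\operatorname{Cov}(ef)$, and similarly for $B_2$. Hence Assumption 3 and (7) give

$$r_ib_iI\preceq B_i\preceq b_iI,\qquad \mu b_1(1-b_2)\le1,\qquad \mu b_2(1-b_1)\le c.\tag{8}$$

Let

$$b_1^*(\delta)=\frac1{\delta+1},\qquad b_2^*(\delta)=\frac c{\delta+c},\qquad\text{so that}\quad 1-b_1^*-b_2^*=\frac{\delta^2-c}{(\delta+1)(\delta+c)}.\tag{9}$$

For $\delta\ge\sqrt c$, the pair $(b_1^*I,b_2^*I)$ is a supersolution at $\mu=m(\delta)$. Thus $b_i\le b_i^*(\delta)$ at that point.

A dot will denote the derivative $-\mu\,d/d\mu$. The following inequality is the key to Theorems 1 and 2.

**Lemma 2:** *Suppose the least solution exists at $\mu$ and $g>0$. Then, for $0<h<g$, a supersolution exists at $\mu/(1+hg-h^2)$. Furthermore,*
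$$\dot B_i\preceq\frac{1-b_i}{g}B_i,\qquad i=1,2.\tag{10}$$

Proof: Put $\mu_h=\mu/(1+hg-h^2)$ and $\tilde B_i=(1+h(1-b_i))B_i$. Since $(1-b_i)B_i\preceq b_i(I-B_i)$, we have
$$I-\tilde B_i\succeq(1-hb_i)(I-B_i)\succ0.$$
Also, $(1+h(1-b_1))(1-hb_2)\ge1+hg-h^2$. Therefore
$$\mu_h^{-1}S_1\big((I-\tilde B_2)^{-1}\big)\preceq\frac{1+hg-h^2}{1-hb_2}B_1\preceq\tilde B_1,$$
and the same holds with the indices interchanged. So $(\tilde B_1,\tilde B_2)$ is a supersolution at $\mu_h<\mu$, and $B_i$ is differentiable at $\mu$ by Lemma 1. Minimality gives $B_i(\mu_h)-B_i(\mu)\preceq h(1-b_i)B_i(\mu)$. Dividing by $h$ and letting $h\downarrow0$ yields (10). □

**Step c).** Consider a half-line of values of $\lambda$ on which the approximation in Lemma 1 holds and $g$ is bounded below by a positive constant. All error terms in this step are uniform on that half-line.

Let $\lambda$ be a singular value of $Y$ in this range, with unit singular vectors $\hat u$ and $\hat v$. Define
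$$p=\Theta\hat v,\qquad q=\Theta'\hat u,\qquad\gamma=\hat u'\Theta\hat v=p'\hat u=q'\hat v.$$
The singular vector equations say that $(\hat u',\hat v')'=G(\lambda)(p',q')'$. The vectors $p$ and $q$ are random, but they lie in deterministic $k$-dimensional subspaces, so Lemma 1 applies to them.

We have $|\hat u|^2+|\hat v|^2=2$, $G^2=-dG/d\lambda$, and $-\lambda^2d(K_i/\lambda)/d\lambda=K_i+2\dot K_i$. Hence, up to errors $o_p(1)(|p|^2+|q|^2)$,

$$\lambda\gamma=p'K_1p,\qquad\lambda\gamma=q'K_2q,\qquad2\mu=p'(K_1+2\dot K_1)p+q'(K_2+2\dot K_2)q.\tag{11}$$

Since $K_i\succeq I$ and $(p,q)\neq0$, the sum of the first two relations shows that $\gamma>0$ and that the errors are $o_p(\lambda\gamma)$.

Put $t_1=|p|^2/p'K_1p$ and $t_2=|q|^2/q'K_2q$. By (8), we can write $t_i=1-\xi_ib_i$ with $\xi_i\in[r_i,1]$.

We next bound $\dot K_i$, dropping the index for a moment. As in the usual proof of the Kantorovich inequality, (8) implies
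$$\big((1-rb)K-I\big)\big(I-(1-b)K\big)\succeq0.$$
Together with $\dot K=K\dot BK$, $KBK=K^2-K$, and (10), this gives
$$g\dot K\preceq(1-b)(K^2-K)\preceq\frac{(1-rb^2)K-I}{1-rb}.$$
Consequently,

$$\frac{p'\dot K_1p}{p'K_1p}\le\frac{\varphi_1}g,\qquad\frac{q'\dot K_2q}{q'K_2q}\le\frac{\varphi_2}g,\qquad\text{where }\ \varphi_i=\frac{b_i(\xi_i-r_ib_i)}{1-r_ib_i}.\tag{12}$$

By (11) and (12), $\mu\le(1+o_p(1))\,\lambda\gamma\,[1+(\varphi_1+\varphi_2)/g]$. On the other hand, $q$ lies in the span of $F$, so
$$|P_F\hat v|^2\ge\frac{\gamma^2}{|q|^2}=(1+o_p(1))\frac{\gamma}{\lambda t_2}.$$
Combining the two, we obtain

$$|P_F\hat v|^2\ge\frac{1-o_p(1)}{J(b_1,b_2)},\qquad J(b_1,b_2)=t_2\Big(1+\frac{\varphi_1+\varphi_2}g\Big).\tag{13}$$

Further, with $\Theta^+$ the Moore–Penrose inverse, $\gamma=q'\Theta^+p\le|p||q|/\sqrt{d_k}$. By (11), this implies

$$\mu t_1t_2\ge(1-o_p(1))\,d_k.\tag{14}$$

We also need to count sample eigenvalues. Let $\lambda$ now be any point of the half-line, and put
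$$W=\operatorname{diag}(LD^{-1/2},F/\sqrt T),\qquad\Omega=\begin{pmatrix}0&D^{1/2}\\D^{1/2}&0\end{pmatrix},\qquad\Gamma=W'GW.$$
The positive eigenvalues of $H+W\Omega W'$ are the positive singular values of $Y$. Since $G\succ0$, the matrix $H+W\Omega W'-\lambda I$ is congruent to $G^{1/2}W\Omega W'G^{1/2}-I$. It therefore has as many nonnegative eigenvalues as $\Gamma^{1/2}\Omega\Gamma^{1/2}-I$, and hence as $\Omega-\Gamma^{-1}$.

For positive $\alpha_1$ and $\alpha_2$, the matrix $\Omega-\operatorname{diag}(\alpha_1I_k,\alpha_2I_k)$ has $\#\{j:d_j\ge\alpha_1\alpha_2\}$ nonnegative eigenvalues. We bound $\Gamma$ from both sides by Lemma 1 and (8). For any $\varepsilon>0$, with probability tending to one,

$$\begin{aligned}\#\{j:\mu_j\ge\mu\}&\ge\#\{j:d_j\ge(1+\varepsilon)\mu(1-r_1b_1)(1-r_2b_2)\},\\ \#\{j:\mu_j\ge\mu\}&\le\#\{j:d_j\ge(1-\varepsilon)\mu(1-b_1)(1-b_2)\}.\end{aligned}\tag{15}$$

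The last ingredient is elementary.

**Lemma 3:** *For fixed $\xi_i\in[r_i,1]$, the function $J$ is nondecreasing in each of $b_1,b_2\ge0$ on $b_1+b_2<1$. With $x=1-\xi_1$, $y=c(1-\xi_2)$, and $\delta>\sqrt c$,*
$$1/J\big(b_1^*(\delta),b_2^*(\delta)\big)=\Phi(\delta,x,y).\tag{16}$$

We can now finish the proof. By (9), Lemma 1 holds with $\underline\lambda=1+\sqrt c$, and $g$ is bounded away from zero for $\mu\ge(1+\sqrt c)^2+\varepsilon/2$. So step c) applies there.

At $\mu=\mu_j$ we have $b_i\le b_i^*(\delta_j)$. Hence (13) and Lemma 3 give $R_j^2\ge\Phi(\delta_j,x,y)-o_p(1)$ for some admissible $x$ and $y$. The denominator of $\Phi$ is largest at $x=0$. It is then proportional to $(\delta_j+y)(\delta_j+a_2-y)$, which is largest at $y=a_2/2$. This gives (4).

Finally, $\mu_j(1-b_1)(1-b_2)\ge m(\delta_j)(1-b_1^*)(1-b_2^*)=\delta_j$. The second line of (15) then gives $j\le k$ and part ii). □

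### 4.2 Proof of Theorem 2

The eigenvalues $\mu_j$ may now lie below $(1+\sqrt c)^2$. We must therefore first show that they fall in a range where step c) applies.

Suppose that the scalar inequalities in (8) hold and $g\ge0$. Then $1-b_2\ge b_1$ and $1-b_1\ge b_2$, so $\lambda b_1\le1$ and $\lambda b_2\le\sqrt c$. Write $1-r_1b_1=b_2+(1-r_1)b_1+g$, and similarly for the other index. We obtain

$$\mu(1-r_1b_1)(1-r_2b_2)\le(1+\sqrt c-r_1+\lambda g)(1+\sqrt c-r_2\sqrt c+\lambda g),\qquad\lambda(1-g)\le1+\sqrt c.\tag{17}$$

Fix a small $\varepsilon>0$. Let $\mu_0$ be the infimum of those $\mu\ge\varepsilon$ at which the least solution exists and $g\ge\varepsilon$. By (9), $\mu_0$ is bounded uniformly in $n$.

Apply Lemma 2 with $h=\varepsilon/2$ at points just above $\mu_0$. This yields a supersolution at $\mu_0/(1+\varepsilon^2/5)$. Hence $g$ is continuous at $\mu_0$, and step c) applies on $\mu\ge\mu_0$.

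By continuity, either $\mu_0=\varepsilon$ or $g(\mu_0)=\varepsilon$. In the second case, the right side of the first inequality in (17) is $d^*+O(\varepsilon)$. In both cases, if $\varepsilon$ is small enough, then at $\mu_0$
$$(1+\varepsilon)\mu_0(1-r_1b_1)(1-r_2b_2)<(d+d^*)/2.$$
By (15), $\mu_k\ge\mu_0$ with probability tending to one. Thus (13) and (14) hold for each of the first $k$ principal components.

Next we prove the following claim. *If the scalar inequalities in (8) hold, $g>0$, and $\mu t_1t_2\ge\bar d>d^*$, then $1/J(b_1,b_2)\ge\rho^2(\bar d)$.*

If $b_1=b_2=0$, then $J=1$, and the claim holds because $\Phi\to1$ as $\delta\to\infty$. Otherwise define
$$\delta=\min\{(1-b_1)/b_1,\ c(1-b_2)/b_2\}.$$
Then $b_i\le b_i^*(\delta)$, and (8) gives $\mu(1-b_1)(1-b_2)\le\delta$. Therefore

$$\bar d\le\delta\,\frac{1-\xi_1b_1}{1-b_1}\,\frac{1-\xi_2b_2}{1-b_2}.\tag{18}$$

For fixed $\delta$, $\xi_1$, and $\xi_2$, the right side is nondecreasing in each $b_i$.

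Suppose that $\delta\le\sqrt c$. Then $b_1^*+b_2^*\ge1$, so there are $\tilde b_i\in[b_i,b_i^*]$ with $\tilde b_1+\tilde b_2=1$. They satisfy the scalar inequalities in (8) with $\tilde\mu=\delta/[(1-\tilde b_1)(1-\tilde b_2)]$. Then (18), followed by (17) with $g=0$, gives $\bar d\le d^*$, a contradiction.

Hence $\delta>\sqrt c$. Raising $b_i$ to $b_i^*$ in (18) gives $\bar d\le s(\delta,x,y)$, with $x$ and $y$ as in Lemma 3. That lemma gives $1/J(b_1,b_2)\ge\Phi(\delta,x,y)\ge\rho^2(\bar d)$, which proves the claim.

By (13), (14), and the claim, $\min_{j\le k}R_j^2\ge\rho^2(\bar d)-o_p(1)$ for every $\bar d\in(d^*,d)$. It remains to let $\bar d\uparrow d$.

Since $s(\delta,x,y)\le s(\delta,a_1,a_2)\to d^*$ as $\delta\downarrow\sqrt c$, the constraint in (6) keeps $\delta$ away from $\sqrt c$. Extend $\Phi$ continuously by the value one at $\delta=\infty$. Then (6) is the minimum of a positive continuous function over a compact set. As $\bar d\uparrow d$, these sets decrease to the set for $d$. Hence $\rho^2(\bar d)\to\rho^2(d)>0$. □

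### 4.3 Proof of Theorem 3

We first prove i) for $r_1,r_2>0$. By transposition, it is enough to take $c\le1$ and to prove the claim for both factors and loadings. There are two steps.

*a) Construct a model in which the inequalities of Section 4.1 are nearly equalities, and in which no singular vector beyond the first $k$ is informative.*

*b) Rotate this model at random, so that no estimator can do better than select singular vectors.*

**Step a).** Let $e=\Sigma_1^{1/2}\zeta\Sigma_2^{1/2}$, where $\zeta$ has i.i.d. standard normal entries and the $\Sigma_i$ are diagonal. The matrix $\Sigma_2$ has $k$ diagonal entries equal to $r_2$, and the others equal to one. The diagonal entries of $\Sigma_1$ lie in $[r_1,1]$ and include $k$ copies of each endpoint. Their empirical distribution converges to a measure $\pi$, which puts mass $1-\tau$ at one and spreads a small mass $\tau>0$ uniformly over $[r_1,1]$. Assumptions 2 and 3 hold. The purpose of the uniform component is to prevent an informative singular value from separating below the rest of the spectrum.

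Let $\Theta=\sqrt s\sum_{j\le k}u_jv_j'$, where $s=s(\delta,x,y)$. The vector $u_j$ has the entry $\sqrt{\theta_1}$ in a coordinate where $\Sigma_1$ equals one, and the entry $\sqrt{1-\theta_1}$ in a coordinate where it equals $r_1$. Its other entries are zero. The vector $v_j$ is built in the same way from $\Sigma_2$ and $\theta_2$. Different $j$ use different coordinates. With $\xi_1=1-x$ and $\xi_2=1-y/c$, choose $\theta_i\in[0,1]$ so that
$$\frac{\theta_i}{1-b_i^*(\delta)}+\frac{1-\theta_i}{1-r_ib_i^*(\delta)}=\frac1{1-\xi_ib_i^*(\delta)}.$$

In this model $B_i=\beta_i\Sigma_i$ for scalars $\beta_i$. For large $\mu$, every limit point of $(\beta_1,\beta_2)$ as $n\to\infty$ is $O(1/\mu)$ and, by (7), solves

$$\mu=\frac1{\beta_1}+c\int\frac{w\,d\pi(w)}{1-w\beta_1},\qquad\beta_2=1-\frac1{\mu\beta_1}.\tag{19}$$

The first relation is the Marčenko–Pastur equation (Silverstein (1995)). Its unique small solution is $\beta_1(\mu)=\int(\mu-z)^{-1}d\nu(z)$, where $\nu$ is the limiting spectral distribution of $Z'Z$. The measure $\nu$ is supported in $[0,(1+\sqrt c)^2]$. By eigenvalue interlacing, it converges weakly to its spherical counterpart as $\tau\to0$. From now on the $\beta_i$ denote these limits. Put
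$$U=\frac{\theta_1}{1-\beta_1}+\frac{1-\theta_1}{1-r_1\beta_1},\qquad V=\frac{\theta_2}{1-\beta_2}+\frac{1-\theta_2}{1-r_2\beta_2}.$$

By Lemma 1, $\Gamma\xrightarrow{p}\lambda^{-1}\operatorname{diag}(UI_k,VI_k)$. Also, $W'(\lambda I-H-W\Omega W')^{-1}W=(\Gamma^{-1}-\Omega)^{-1}$. Hence, for large $\mu$,

$$v_j'(\mu I-Y'Y)^{-1}v_j\xrightarrow{p}\frac V{\mu-sUV},\qquad u_j'(\mu I-YY')^{-1}u_j\xrightarrow{p}\frac U{\mu-sUV}.\tag{20}$$

Consider the measure that puts mass $R_j^2/k$ at $\mu_j$ for each $j\le T$. It is the average of the spectral measures of $v_1,\dots,v_k$ with respect to $Y'Y$. By (20), it converges weakly in probability to a measure $\nu_F$ with Stieltjes transform $V/(\mu-sUV)$. The analogous measure for the loadings converges to a measure $\nu_L$ with transform $U/(\mu-sUV)$.

If $\tau$ is set to zero, the $\beta_i$ are given by (9). Then $\mu-sUV$ has a simple zero at $m(\delta)$, where $U=1/t_1$ and $V=1/t_2$. The masses of $\nu_F$ and $\nu_L$ at this point are the residues
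$$\frac{V}{1+\dot U/U+\dot V/V}\qquad\text{and}\qquad\frac{U}{1+\dot U/U+\dot V/V}.$$

Differentiating (9) gives $\dot\beta_i=\beta_i(1-\beta_i)/g$, so (10) is an equality. The vectors $u_j$ and $v_j$ involve only the two extreme eigenvalues of $K_i$, so (12) is an equality too. Thus $\dot U/U=\varphi_1/g$ and $\dot V/V=\varphi_2/g$. By (16), the two masses are $\Phi(\delta,x,y)$ and its analog for the loadings.

For small $\tau>0$, the zero moves to a nearby point $\mu_\tau$, and the masses change continuously. The eigenvalue count through $\Omega-\Gamma^{-1}$ in Section 4.1 shows that $\mu_1,\dots,\mu_k\xrightarrow{p}\mu_\tau$.

**Lemma 4:** *Let $c\le1$ and $r_1,r_2,\tau>0$. Each of $\nu_F$ and $\nu_L$ has at most one atom in $(0,\infty)$. If $c=1$, neither has an atom at zero.*

If $c<1$, the nonzero singular values of $Y$ stay away from zero. Indeed, deleting the $2k$ columns that support the $v_j$ can only lower the $n$-th singular value. For the remaining matrix, that singular value is at least $\sqrt{r_1}(1-\sqrt c)-o_p(1)$.

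**Step b).** The family consists of the models $O_1XO_2'$ with $O_1$ and $O_2$ orthogonal. They all satisfy our assumptions and have the same $d_j$ and $\mu_j$. Draw $O_1$ and $O_2$ independently from the Haar distribution.

Given $X$, let the orthogonal matrices $(Q_1,Q_2)$ multiply each pair of singular vectors by an independent random sign, and rotate the left and right null spaces uniformly. Then $Q_1XQ_2'=X$. The pair $(O_1Q_1,O_2Q_2)$ is again Haar distributed given $X$, and it produces the same data as $(O_1,O_2)$. Hence any estimator computed from $O_1XO_2'$ satisfies
$$E\operatorname{tr}(P_{\tilde F}O_2P_FO_2')=E\operatorname{tr}(P_{\tilde F}O_2\bar PO_2'),\qquad\bar P=E(Q_2P_FQ_2'\mid X).$$
The right side is at most the expected sum of the $k$ largest eigenvalues of $\bar P$.

The eigenvalues of $\bar P$ are the $R_j^2$ with $\mu_j>0$ and, on the null space, the average of the remaining $R_j^2$. Take a short open interval around $\mu_\tau$. Those $R_j^2$ with $\mu_j$ in the interval sum to at most $k(\Phi+\varepsilon/2)+o_p(1)$, provided that $\tau$ and the interval are small enough.

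All other eigenvalues of $\bar P$ are uniformly $o_p(1)$. For $c=1$, this follows from weak convergence and Lemma 4. For $c<1$, the same argument handles the positive $\mu_j$, and the eigenvalue on the null space is at most $k/(T-n)$.

The average of $ER^2(\tilde F)$ over the family is therefore below $\Phi+\varepsilon$ for large $n$, uniformly in $\tilde F$. The argument for the loadings is the same. This proves i) for positive $r_i$.

If some $r_i=0$, first increase $\delta$ slightly. This strictly increases $s$, because $xy\le c<\delta^2$. Then replace each zero $r_i$ by a small positive number, and truncate $x$ and $y$ to the new admissible ranges. The class of models shrinks, and i) follows by continuity.

For $d>d^*$, part ii) follows from i) and Theorem 2. Let $d<d^*$. Increasing any zero $r_i$ slightly, we may assume that $r_1,r_2>0$ and still $d<d^*$. Take $x=a_1$ and $y=a_2$, so that $s(\delta,x,y)>d^*>d$ for all $\delta>\sqrt c$. The last factor in the denominator of $\Phi$ equals
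$$\frac{\delta^2-a_1a_2}{(\delta+a_1)(\delta+a_2)},$$
and $a_1a_2<c$. Hence $\Phi\to0$ as $\delta\downarrow\sqrt c$, and i) shows that the limit in ii) is zero. □

### 4.4 Proof of Corollary 1

We minimize $\Phi$ for a fixed value $s>d^*$ of $s(\delta,x,y)$. In each case the minimum turns out to increase in $s$, so (6) is obtained at $s=d$. Part i) is immediate, because $x=y=0$.

In part ii), $y=0$ and
$$\Phi=\frac{\delta^2-c}{\delta(2\delta+1-s)},\qquad s-1\le\delta\le s.$$
The derivative has the sign of $4c\delta-(s-1)(\delta^2+c)$. This is a concave quadratic whose roots have product $c$. On $\delta>\sqrt c$ its sign can therefore change only from plus to minus. So the minimum is at an endpoint.

In part iii), evaluate $J$ at $b_i^*(\delta)$ and put $\mu=m(\delta)$. Then $\varphi_i=1-t_i$, $s=\mu t_1t_2$, and
$$\mu g=\Delta(\mu):=\big[(\mu-(1+\sqrt c)^2)(\mu-(1-\sqrt c)^2)\big]^{1/2}.$$
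Hence $1/\Phi=t_2+[\mu t_2(2-t_2)-s]/\Delta(\mu)$.

For given $\delta$ and $s$ this increases in $t_2$. So we may raise $y$ and lower $x$ until $y=c$ or $x=0$. If $y=c$, then $1/\Phi=1+(\mu-s)/\Delta(\mu)$, which increases in $\mu\ge s$ because $s>(1+\sqrt c)^2$. So we may raise $\delta$ and lower $x$ until $x=0$. With $x=0$,
$$\Phi=\frac{(\delta^2-c)(\delta+c)}{s(\delta+1)(2\delta+c-s)},\qquad s-c\le\delta\le s.$$
Since $2\delta+c-s\ge\delta$, the logarithmic derivative is at least
$$\frac{2\delta}{\delta^2-c}-\frac2\delta+\frac1{\delta+c}-\frac1{\delta+1},$$
which is positive for $c\le1$. The minimum is at $\delta=s-c$ and equals $\varrho^2(s-c)$. □

## 5 Conclusion

Covariance bounds alone determine an exact threshold and an exact minimax accuracy for weak factors. Principal components attain that accuracy without using the bounds. Given the bounds, the observed eigenvalues certify the accuracy of each component, and the certificate is sharp.

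Several questions remain. We have kept $k$ fixed and measured accuracy by the trace $R^2$. The smallest canonical correlation between estimated and true factors may have a different worst case. We have not treated the point $d=d^*$ or the fluctuations around the limits. Finally, the converse uses arbitrary rotations across units and time. It does not apply to subclasses defined by stationarity or sparsity, although the guarantees of Theorems 1 and 2 hold there as well.

## 6 Appendix

**Proof of Lemma 1:**

Write $H=\sum_\alpha\zeta_\alpha A_\alpha$, where $A_\alpha$ is the symmetric matrix with off-diagonal blocks $C_\alpha/\sqrt T$ and $C_\alpha'/\sqrt T$. Put $S(N)=\sum_\alpha A_\alpha NA_\alpha$. The letter $C$ denotes constants independent of $n$. For every complex matrix $N$, Assumptions 2 and 3 give

$$\sum_\alpha|\operatorname{tr}A_\alpha N|^2\le\frac CT\|N\|_F^2,\quad\|A_\alpha\|_F^2\le\frac CT,\quad\sum_\alpha\|A_\alpha\|_F^2\le CT,\quad\|S(N)\|\le C\|N\|.\tag{21}$$

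*Analyticity.* The iterates of (7) correspond to $\Pi_0(z)=z^{-1}I$ and $\Pi_{l+1}(z)=(zI-S(\Pi_l(z)))^{-1}$. By induction, each $\Pi_l$ is rational and odd, has negative imaginary part on the upper half-plane, and satisfies $z\Pi_l(z)\to I$ at infinity. It is therefore the Stieltjes transform of a positive semidefinite matrix measure with total mass $I$.

The supersolution bounds $\Pi_l$ on $[\underline\lambda,\infty)$, so these measures are supported in $[-\underline\lambda,\underline\lambda]$. Passing to a weak limit shows that $\Pi$ is the transform of such a measure. In particular, $\Pi$ extends analytically off that interval, where it satisfies $z\Pi=I+S(\Pi)\Pi$.

*The norm of $Z$.* We use the following known result. Let $\tilde H$ be a finite sum of independent, centered, symmetric $\ell\times\ell$ random matrices, with $\|E\tilde H^2\|$ bounded. Suppose that the norms of the summands, and the norm of the covariance matrix of the entries of $\tilde H$, are $O(\ell^{-\kappa})$ for some $\kappa>0$. Then

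$$\|\tilde H\|\le\inf_{P\succ0}\|P^{-1}+E\tilde HP\tilde H\|+o_p(1).\tag{22}$$

This combines three theorems. Brailovskaya and van Handel (2024) compare the spectrum of $\tilde H$ with that of the Gaussian matrix with the same covariance. Bandeira, Boedihardjo and van Handel (2023) bound the Gaussian norm by the norm of the associated free operator. Lehner (1999) identifies the latter with the infimum in (22).

To apply (22), discard a tail of the sum $H$ with negligible expected squared Frobenius norm. Then set $\zeta_\alpha$ to zero whenever $|\zeta_\alpha|\,\|A_\alpha\|_F>T^{-1/20}$. By (21), the probability that any variable changes is at most
$$CT^{1/4}\sum_\alpha\|A_\alpha\|_F^5=O(T^{-1/4}).$$
The truncated variables have means $O(T^{1/5}\|A_\alpha\|_F^4)$. Centering them changes the sum by at most $CT^{1/5}\sum_\alpha\|A_\alpha\|_F^5=o(1)$ in norm. Their variances are at most one.

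Thus (22) applies to the truncated and centered sum, and $E\tilde HP\tilde H\preceq S(P)$. Take $P=\underline\lambda^{-1}\operatorname{diag}(K_1,K_2)$, formed from the supersolution. Then $P^{-1}+S(P)\preceq\underline\lambda I$, which gives $\|Z\|\le\underline\lambda+o_p(1)$.

*The resolvent far from the spectrum.* Let $z=i\eta$ for a large fixed $\eta$. Let $G^\alpha$ be the resolvent with $\zeta_\alpha$ set to zero. Abbreviating $\zeta=\zeta_\alpha$ and $A=A_\alpha$, we have

$$\begin{aligned}G&=G^\alpha+\zeta G^\alpha AG^\alpha+\zeta^2G^\alpha AGAG^\alpha,\\ G^\alpha AG^\alpha&=GAG-\zeta\,GA(G^\alpha+G)AG^\alpha.\end{aligned}\tag{23}$$

For a unit vector $q$, put $w_\alpha=E|A_\alpha G^\alpha q|^2$. The resolvent identity gives $|AG^\alpha q|\le(1+|\zeta|)|AGq|$ for large $T$. The event $|\zeta|\le2$ is independent of $G^\alpha$ and has probability at least $3/4$. Hence
$$\sum_\alpha w_\alpha\le12\,E\sum_\alpha|A_\alpha Gq|^2\le C.$$

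For a deterministic $N$, the Efron–Stein inequality bounds the variance of $\operatorname{tr}NG$ by $\sum_\alpha E|\operatorname{tr}N(G-G^\alpha)|^2$. Apply the first line of (23), integrate out $\zeta$ in the linear term, and then apply the second line. The main contribution is
$$E\sum_\alpha|\operatorname{tr}A_\alpha GNG|^2\le C\|N\|_F^2/T.$$
Each remainder term is at most $C(|\zeta|+\zeta^2)\|N\|\,\|A\|_F^2$. When $N=qp'$, it is also at most $C(|\zeta|+\zeta^2)\|A\|\,|AG^\alpha q|$. Summing the expected squares and using (21), we get

$$\operatorname{Var}(\operatorname{tr}NG)\le C\|N\|^2,\qquad\operatorname{Var}(p'Gq)\le C/T.\tag{24}$$

Now $p'S(G)q=\operatorname{tr}\big(S(qp')G\big)$. The first inequality in (21) and the Cauchy–Schwarz inequality give $\|S(qp')\|\le C/T$. Summing the first bound in (24) over an orthonormal basis of vectors $q$ gives

$$E|S(G-EG)p|^2\le C/T.\tag{25}$$

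Next, apply (23) to $Ep'HGq=\sum_\alpha E\zeta_\alpha p'A_\alpha Gq$. The main term is $Ep'S(G)Gq$, and the error is at most
$$C\sum_\alpha\|A_\alpha\|\,|A_\alpha p|\,w_\alpha^{1/2}\le CT^{-1/2}.$$
With (25) and $zG=I+HG$, this shows that
$$zEG=I+S(EG)EG+O(T^{-1/2})$$
in operator norm. Subtract the equation for $\Pi$. Both $EG$ and $\Pi$ have norm at most $1/\eta$, so
$$(\eta-C/\eta)\|EG-\Pi\|=O(T^{-1/2}).$$
Together with (24), this proves that $p'(G(i\eta)-\Pi(i\eta))q\xrightarrow{p}0$ for all large $\eta$.

*Real arguments.* The function $p'(G-\Pi)q$ is the Stieltjes transform of a signed measure with total variation at most two. With probability tending to one, this measure is supported in $[-\underline\lambda-\varepsilon/2,\underline\lambda+\varepsilon/2]$, which lies in a fixed compact interval.

The functions $x\mapsto(i\eta-x)^{-1}$, for large $\eta$, span a dense subspace of the continuous functions on that interval. Hence integrals against the signed measure tend to zero in probability, uniformly over any bounded equicontinuous family. On the support, the functions $\lambda/(\lambda-x)$ and $\lambda^2/(\lambda-x)^2$ with $\lambda\ge\underline\lambda+\varepsilon$ are uniformly bounded and uniformly Lipschitz. They extend to such a family on the fixed interval. □

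**Proof of Lemma 3:**

Put
$$\chi_i=\frac{\varphi_i}{1-b_i}=\frac{b_i}{1-r_ib_i}\cdot\frac{\xi_i-r_ib_i}{1-b_i}.$$
This is nonnegative and nondecreasing in $b_i$, because $\xi_i\ge r_i$. Using $1/g=1/(1-b_2)+b_1/[g(1-b_2)]$, we find
$$J=1+\frac{(1-\xi_2)(\xi_2-r_2)b_2^2}{(1-b_2)(1-r_2b_2)}+\frac{t_2}g\big[(1-b_1)\chi_1+b_1\chi_2\big].$$
The second term and $t_2/g$ are nondecreasing in $b_2$. The ratios $(1-b_1)/g$ and $b_1/g$ are nondecreasing in $b_1$. This proves the monotonicity.

For (16), note that
$$g+\varphi_1+\varphi_2=1-\sum_i\frac{b_i(1-\xi_i)}{1-r_ib_i}.$$
At $b_i=b_i^*(\delta)$ this equals $1-x/(\delta+a_1)-y/(\delta+a_2)$. There $t_2=(\delta+y)/(\delta+c)$, and $g$ is given by (9). □

**Proof of Lemma 4:**

We examine boundary values of (19), in the manner of Silverstein and Choi (1995). By analytic continuation, (19) and the transforms in (20) are valid on the upper half-plane.

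Fix $\mu_0>0$. Let $\mu=\mu_0+i\eta$, with $\eta\downarrow0$ along a sequence on which $\beta_1$ converges to some $\beta\in\mathbb C\cup\{\infty\}$. To exclude an atom at $\mu_0$, it suffices to show that the transforms stay bounded along this sequence.

Since $r_1>0$, (19) excludes $\beta=0$ and $\beta=\infty$. Take imaginary parts in (19), use $\operatorname{Im}\beta_1<0$, and apply Fatou's lemma. This gives

$$c\int\frac{w^2|\beta|^2}{|1-w\beta|^2}\,d\pi(w)\le1.\tag{26}$$

Because $\tau>0$, the integral diverges if $1/\beta\in[r_1,1]$. So $1/\beta\notin[r_1,1]$, and (19) holds in the limit. Four cases remain.

If $\beta$ is not real, the limits of $\beta_1$, $\beta_2$, $U$, and $V$ are finite and have negative imaginary parts. Then $UV$ is not a positive number. Hence $\mu_0-sUV\ne0$, and there is no atom.

If $\beta<0$, then (19) and $c\le1$ give
$$\mu_0\beta=1-c\int\frac{w|\beta|}{1+w|\beta|}\,d\pi(w)>0,$$
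which is impossible.

If $\beta>1/r_1$, then $U<0$. Also $\beta_2<1$, so $V>0$. Hence $\mu_0-sUV>0$, and there is no atom.

Finally, the values $\beta\in(0,1)$ that satisfy (26) form an interval $(0,\bar\beta]$. On this interval, the value of $\mu$ given by (19) strictly decreases in $\beta$. The product $\mu\beta$ increases, and therefore so do $\beta_2$, $U$, and $V$. Thus $\mu-sUV$ is strictly decreasing and has at most one zero. This proves the first assertion.

Now let $c=1$ and $\mu\uparrow0$ along the negative axis. Then $\beta_1<0$, and (19) reads $\mu\beta_1=\int(1+w|\beta_1|)^{-1}d\pi(w)$. This forces $\beta_1\to-\infty$. It follows that $\mu\beta_1\downarrow0$ and $\beta_2\to-\infty$, so $U$ and $V$ tend to zero through positive values. The mass of $\nu_F$ at zero is the limit of $\mu V/(\mu-sUV)$, which lies between zero and $V$. It therefore vanishes, and the same argument applies to $\nu_L$. □
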